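# The Price of Irrelevant Factors in the Kernel Three-Pass Regression Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-pass regression filter is attractive because factors that move the predictors but not the target cost it nothing in large samples. We ask whether this property survives the kernel trick. In an approximate factor model with independent relevant and irrelevant factors, it survives for linear and quadratic kernels and, up to terms removed by demeaning, for no other rotation-invariant kernel. For the Gaussian kernel we compute the price. With $d$ irrelevant Gaussian factors of generic variances, the share of predictable variance recovered in large samples jumps from zero to one as the number of automatic proxies passes $e^{(1+o(1))\kappa}$. The exponent $\kappa$ is explicit and is proportional to $d$ at a fixed bandwidth. It depends neither on the target nor on the law of the relevant factors. Equal variances can reduce the requirement to order $d$, and no choice of variances reduces it further. With a single proxy and a target correlated with the factors, even the best bandwidth gives no gain over the linear filter as $d\to\infty$.

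## 1 Introduction

Large macroeconomic panels are driven by many common factors, of which only a few may matter for a given target. The three-pass regression filter (3PRF) of Kelly and Pruitt (2015) is designed for this situation. It needs at most one proxy for each relevant factor, however many irrelevant factors there are. Jat and Padha (2024) apply the same passes to a kernel transformation of the predictors. Their estimator, k3PRF, aims to capture nonlinearity while still discarding irrelevant factors.

Their theory assumes that the *transformed* predictors split into relevant and irrelevant factors. But a kernel creates interactions between the original factors, and it is not clear on which side of the split these fall. Suppose, then, that the original predictors follow a factor model in which the linear filter removes the irrelevant factors exactly. Does the kernel filter remove them too? If not, how many additional proxies does it need?

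Earlier results suggest a reassuring answer. With automatic proxies, k3PRF is kernel partial least squares (Rosipal and Trejo, 2001). That method is universally consistent (Blanchard and Krämer, 2010), and its rates under source conditions are known for time series (Singer, Krivobokova and Munk, 2017). Ancona and Stramaglia (2005) show that independent inputs do not change the risk minimizer over the whole feature space of a Gaussian or inhomogeneous polynomial kernel. These results, however, let the number of components grow or optimize over all features. Finocchio and Krivobokova (2023) treat irrelevant directions with a fixed number of components, but only for linear partial least squares. Donhauser, Wu and Yang (2021) identify a sample-size barrier for rotation-invariant kernels in high dimension. The obstacle studied here remains with unlimited data.

We first classify the kernels that remove irrelevant factors: only polynomial kernels of degree at most two do so. Our main result then locates a sharp threshold for the number of proxies that the Gaussian kernel requires. The threshold is exponential in the number of irrelevant factors. Finally, we show that tuning the bandwidth does not restore the nonlinear gain at the usual number of proxies.

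The upper bound in the main result uses a classical device for conjugate gradients: annihilate the largest eigenvalues and apply a Chebyshev polynomial to the rest (Axelsson and Lindskog, 1986). Velikanov and Yarotsky (2022) and Dereziński, Epperly and Meyer (2026) prove bounds of this kind sharp on instances constructed for the purpose. Here the spectrum is dictated by the model, and the bound is sharp for generic variances but can be exponentially loose for equal ones. The main work is to show that the generic spectrum has no gaps at the relevant, exponentially fine, scale. For this we adapt ideas on random subset sums from Erdős and Rényi (1965) and Lueker (1998).

Section 2 describes the kernels. Section 3 gives the assumptions and the large-sample form of the estimator. Section 4 states the results, Section 5 gives magnitudes, and Section 6 concludes. Proofs are in the appendix.

### Definitions and notations

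There are $N$ predictors, $T$ periods and $L$ proxies. The factor vector $F=(f,g)$ has $K_f$ relevant and $d$ irrelevant coordinates. Euclidean length and inner product are $|F|$ and $F\cdot\tilde F$. The norm and inner product of square-integrable functions of $F$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $uu^*$ is the operator $v\mapsto\langle u,v\rangle u$. We write $Ju=u-\mathbb Eu$, and $J_T$ for the $T\times T$ demeaning matrix. Positive constants $c$ and $C$ may change between lines and do not depend on $d$ or the bandwidth. The relation $a\asymp b$ means $cb\le a\le Cb$.

## 2 Kernel Method

We consider rotation-invariant kernels
$$\mathcal K(x,\tilde x)=H\big(|x|^2/N,\ |\tilde x|^2/N,\ x\cdot\tilde x/N\big)$$
with $H$ continuous. This class includes the polynomial and radial kernels. A kernel is *valid* if it is symmetric and positive semidefinite.

In a factor model with average idiosyncratic variance $\sigma^2$, such a kernel behaves for large $N$ like a kernel on the factors (see El Karoui, 2010):
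$$k(F,\tilde F)=H\big(|F|^2+\sigma^2,\ |\tilde F|^2+\sigma^2,\ F\cdot\tilde F\big).$$
The Gaussian kernel $\exp\{-\gamma|x-\tilde x|^2/(2N)\}$ becomes
$$k(F,\tilde F)=\exp\{-\gamma|F-\tilde F|^2/2\},$$
up to a constant multiple that does not affect forecasts. Small $\gamma$ means a wide bandwidth.

Let $Gu(F)=\mathbb E_{\tilde F}[k(F,\tilde F)u(\tilde F)]$, where $\tilde F$ is an independent copy of $F$, and put $\mathcal S=JGJ$.

## 3 The Estimator

**Assumption 1** (Data generating process).
$$x_t=\Phi F_t+\varepsilon_t,\qquad y_{t+h}=\beta_0+m(f_t)+\eta_{t+h}.$$
The process $(F_t,\eta_{t+h})$ is strictly stationary, ergodic and square integrable, with $\mathbb E[\eta_{t+h}\mid F_t]=0$. The vectors $f_t$ and $g_t$ are independent with mean zero. Also $\mathbb Em(f_t)=0$ and $\mathbb Em(f_t)^2=1$.

**Assumption 2** (Loadings and residuals). The loadings are nonrandom. As $N,T\to\infty$, $\Phi'\Phi/N\to I$ and
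$$\sup_t\mathbb E\Big|\frac{\Phi'\varepsilon_t}{N}\Big|\to0,\qquad \sup_t\mathbb E\Big|\frac{|\varepsilon_t|^2}{N}-\sigma^2\Big|\to0,\qquad \frac1{T^2}\sum_{t,s}\frac{\mathbb E|\varepsilon_t\cdot\varepsilon_s|}{N}\to0 .$$

These assumptions favor filtering. The irrelevant factors have orthogonal loadings and carry no information about the relevant ones.

Let $\mathbf K$ be the Gram matrix and $Z$ the matrix of proxies. By the closed form in Jat and Padha (2024), the demeaned k3PRF factors span the columns of $J_T\mathbf KJ_TZ$, and the forecast regresses the target on them. In the population, a proxy with conditional mean $z(F)$ therefore yields the factor $\mathcal Sz$. We call the proxy *relevant* if $z$ depends on $f$ alone.

The first *automatic* proxy is the target, and each later one is the current forecast residual. Lemma 1 shows that $L$ automatic proxies give the factor space
$$V_L=\operatorname{span}\{\mathcal Sm,\dots,\mathcal S^Lm\}.$$
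The share of predictable variance they recover is the squared norm $R_L$ of the projection of $m$ on $V_L$. Thus $R_L$ is nondecreasing in $L$, and
$$1-R_L=\min\{\|q(\mathcal S)m\|^2:\ q\text{ a polynomial},\ \deg q\le L,\ q(0)=1\}.\tag{3.1}$$

**Proposition 1.** *Let Assumptions 1–2 hold, with $d$ and $L$ fixed. Suppose that $k$ is valid, $\mathbb Ek(F,F)^2<\infty$, the variables $\mathcal K(x_t,x_s)^2$ are uniformly integrable, and $\dim V_L=L$. Then, as $N,T\to\infty$,*
$$\frac1T\sum_t\big(\hat y_{t+h}-\beta_0-m(f_t)\big)^2\ \xrightarrow{p}\ 1-R_L .$$

Our results concern this limit. For the Gaussian kernel we also use the following assumption, under which the extra conditions of Proposition 1 hold.

**Assumption 3** (Many irrelevant factors). The coordinates of $g$ are independent $N(0,v_i)$, with variances in a fixed interval $[v_-,v_+]\subset(0,\infty)$. The function $m$ and the law of $f$ do not change with $d$, and $\mathbb Ee^{c|f|}<\infty$ for some $c>0$.

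## 4 Theoretical Results

Fix $K_f,d\ge1$. We say that $k$ *filters* if $\mathcal Sz$ is a function of $f$ alone for every relevant proxy $z$ and all independent, mean-zero, finitely supported $f$ and $g$.

**Theorem 1.** *Let $k$ be continuous, symmetric and invariant under simultaneous orthogonal transformations of its arguments. Then $k$ filters if and only if*
$$k(F,\tilde F)=\alpha(|F|^2)+\alpha(|\tilde F|^2)+c_1\,F\cdot\tilde F+c_2\,(F\cdot\tilde F)^2\tag{4.1}$$
*for some function $\alpha$ and real $c_1,c_2$. For such a kernel, and any factor laws under which its terms are square integrable, population forecasts from relevant or automatic proxies are the same as if $g$ were absent. No nonconstant valid radial kernel filters.*

Demeaning removes the $\alpha$ terms. Quadratic features, used for factor forecasting by Bai and Ng (2008), are therefore the only nonlinearity in this class that preserves the defining property of the filter.

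From now on $k$ is Gaussian. Define
$$\rho_i=\frac{\sqrt{1+4\gamma v_i}-1}{\sqrt{1+4\gamma v_i}+1},\qquad a_i=-2\log\rho_i,\qquad D=\frac12\sum_{i=1}^d\frac{a_i}{e^{a_i}-1},$$
$$\mathcal Z(b)=-\sum_{i=1}^d\log(1-e^{-ba_i}),\qquad \kappa=\min_{b\ge1}\frac{bD+\mathcal Z(b)}{1+2b}.$$
Let $\gamma_+$ be any fixed positive number.

**Theorem 2.** *Let Assumptions 1 and 3 hold. Draw the variances $v_i$ independently from a fixed bounded density on $[v_-,v_+]$, and regard them as parameters of the model. Let $\gamma=\gamma_d$ be nonrandom, with*
$$d^{-1/2}(\log d)^3\le\gamma\le\gamma_+ .$$
*Then for every $\epsilon>0$, in probability over the variances as $d\to\infty$,*
$$R_L\to0\quad\text{if }L\le e^{(1-\epsilon)\kappa},\qquad\qquad R_L\to1\quad\text{if }L\ge e^{(1+\epsilon)\kappa}.$$
*Moreover, $D/3<\kappa<D/2$ and $\kappa\asymp d\gamma^2\log(2+1/\gamma)$.*

At a fixed bandwidth, each irrelevant factor thus multiplies the required number of proxies by a constant greater than one, on average. This holds even for a linear target, for which the linear filter needs at most $K_f$ proxies.

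The formula for $\kappa$ has a simple reading. After normalization, the target sits on eigenvalues near $e^{-D}$. There are at most $X^{-b}e^{\mathcal Z(b)}$ eigenvalues above a level $X$, and each can be removed with one proxy. The rest of the spectrum costs about $(Xe^D)^{1/2}$ proxies. The exponent $\kappa$ balances these two costs.

The next theorem covers theory-guided proxies and arbitrary variances.

**Theorem 3.** *Let Assumptions 1 and 3 hold, with arbitrary variances in $[v_-,v_+]$, and let $\epsilon\in(0,1)$.*

*(a) For every $d$ and $\gamma$, the share recovered from any number of relevant proxies is at most*
$$\prod_{i=1}^d\left(1-\frac{\gamma^2v_i^2}{(1+2\gamma v_i)^2}\right)^{1/2}.\tag{4.2}$$
*In particular, this bounds $R_1$.*

*(b) If $\gamma\le\gamma_+$ and $d\gamma^2\to\infty$, then $R_L\to0$ for $L\le(1-\epsilon)D/\min_ia_i$. Here $D/\min_ia_i\asymp d\gamma^2$.*

*(c) Let $\gamma$ be fixed, $F\sim N(0,vI)$ and $m$ odd. Then $R_L\to1$ for $L\ge(1+\epsilon)D/a_1$.*

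Part (c) shows that the threshold in (b) is attained. It also shows that Theorem 2 needs some condition on the variances.

Could a well-chosen bandwidth avoid these losses? Let $r$ be the number of distinct eigenvalues of $\operatorname{Var}(f)$ whose eigenspaces are not orthogonal to $\mathbb E[f\,m(f)]$. This is the number of proxies with which the linear filter reaches the best linear forecast, and generically $r=K_f$. Let $R_L^{\rm lin}$ be the share recovered by the linear filter, which does not depend on $d$.

**Theorem 4.** *Let Assumptions 1 and 3 hold, with arbitrary variances in $[v_-,v_+]$. If $1\le L\le r$, then*
$$\lim_{d\to\infty}\ \sup_{\gamma>0}R_L=R_L^{\rm lin}.$$

This covers the single automatic proxy used in the applications of Jat and Padha (2024), whenever the target is correlated with $f$. A bandwidth wide enough to suppress the irrelevant factors also suppresses the nonlinearity.

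**Remark 1.** The restriction $L\le r$ is needed. Take $K_f=1$, $F\sim N(0,I)$, and $m$ a combination of the Hermite polynomials of degrees one and three. The bound in the proof of Theorem 3(c) gives $R_2\to1$ as $\gamma\to0$ with $d$ fixed. This escape relies on an eigenvalue of order $\gamma^3$.

**Remark 2.** Nothing here contradicts the theorems of Jat and Padha (2024), whose assumptions are placed on the transformed predictors. Our results show that the conclusion of those theorems need not follow from a factor model for the original predictors.

## 5 Numerical Illustration

Table 1 evaluates the exact bound (4.2) for a common variance $v$.

| $\gamma v$ | $d=5$ | $d=10$ | $d=25$ | $d=50$ |
|---|---|---|---|---|
| 0.25 | 0.932 | 0.869 | 0.703 | 0.494 |
| 1 | 0.745 | 0.555 | 0.229 | 0.053 |
| 4 | 0.577 | 0.333 | 0.064 | 0.004 |

*Table 1: Upper bound on the share of predictable variance recovered with relevant proxies.*

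The loss is visible with five irrelevant factors. The exponential law of Theorem 2 sets in more slowly: when the $\gamma v_i$ are close to one, $\kappa\approx0.07d$.

## 6 Conclusion

Among rotation-invariant kernels, the three-pass filter removes irrelevant factors only up to degree two. With the Gaussian kernel it must undo their effect through additional proxies, and generically it needs exponentially many. This favors the quadratic kernel, or screening the factors before the kernel is applied, when irrelevant factors are numerous. Our limits let $N$ and $T$ grow before $d$, and we make no claim about joint limits or about any particular data set.

## References

Ancona, N. and Stramaglia, S. (2005). An invariance property of predictors in kernel induced hypothesis spaces. arXiv:cond-mat/0502511.

Axelsson, O. and Lindskog, G. (1986). On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik* 48.

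Bai, J. and Ng, S. (2008). Forecasting economic time series using targeted predictors. *Journal of Econometrics* 146.

Barthelmé, S. and Usevich, K. (2021). Spectral properties of kernel matrices in the flat limit. *SIAM Journal on Matrix Analysis and Applications* 42.

Blanchard, G. and Krämer, N. (2010). Kernel partial least squares is universally consistent. *AISTATS*. arXiv:0902.4380.

Dereziński, M., Epperly, E. N. and Meyer, R. A. (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

Donhauser, K., Wu, M. and Yang, F. (2021). How rotational invariance of common kernels prevents generalization in high dimensions. arXiv:2104.04244.

El Karoui, N. (2010). On information plus noise kernel random matrices. *Annals of Statistics* 38.

Erdős, P. and Rényi, A. (1965). Probabilistic methods in group theory. *Journal d'Analyse Mathématique* 14.

Finocchio, G. and Krivobokova, T. (2023). An extended latent factor framework for ill-posed linear regression. arXiv:2307.08377.

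Helland, I. S. (1988). On the structure of partial least squares regression. *Communications in Statistics – Simulation and Computation* 17.

Jat, R. and Padha, D. (2024). Kernel three pass regression filter. arXiv:2405.07292.

Kelly, B. and Pruitt, S. (2015). The three-pass regression filter: a new approach to forecasting using many predictors. *Journal of Econometrics* 186.

Lueker, G. S. (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms* 12.

Rasmussen, C. E. and Williams, C. K. I. (2006). *Gaussian Processes for Machine Learning*. MIT Press.

Rosipal, R. and Trejo, L. J. (2001). Kernel partial least squares regression in reproducing kernel Hilbert space. *Journal of Machine Learning Research* 2.

Singer, M., Krivobokova, T. and Munk, A. (2017). Kernel partial least squares for stationary data. arXiv:1706.03559.

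Velikanov, M. and Yarotsky, D. (2022). Tight convergence rate bounds for optimization under power law spectral conditions. arXiv:2202.00992.

## A Technical Appendix

### A.1 Proofs of Theoretical Results

The first lemma is standard for partial least squares (Helland, 1988).

**Lemma 1.** *For a valid kernel, the factors from the first $L$ automatic proxies span $V_L$.*

*Proof.* Suppose this holds for $L=j$, and let $m_j$ be the residual from projecting $m$ on $V_j$. The next factor is $\mathcal Sm_j\in V_{j+1}$. If it lies outside $V_j$, the factors span $V_{j+1}$. Otherwise $\langle m_j,\mathcal Sm_j\rangle=0$, so $\mathcal Sm_j=0$. This is a nontrivial linear relation among $\mathcal Sm,\dots,\mathcal S^{j+1}m$, so $V_{j+1}=V_j$. ∎

**Proof of Proposition 1.** Choose $(t,s)$ uniformly at random. By Assumption 2, the arguments of $H$ in $\mathcal K(x_t,x_s)$ differ by $o_p(1)$ from those in $k(F_t,F_s)$, which are tight. Continuity and uniform integrability give
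$$T^{-2}\sum_{t,s}\mathbb E\big(\mathcal K(x_t,x_s)-k(F_t,F_s)\big)^2\to0.$$
We may thus replace $\mathbf K$ by $(k(F_t,F_s))_{t,s}$ in $\hat{\mathcal S}=J_T\mathbf KJ_T/T$, with an $o_p(1)$ error in operator norm.

Let $\varphi$ be a feature map of $k$. By the ergodic theorem in Hilbert space, the sample covariance operator of $\varphi(F_t)$ converges in norm to its population value. The sample covariances of $\varphi(F_t)$ with $y_{t+h}$ and with $m(f_t)$ both converge to $\operatorname{Cov}(\varphi(F),m)$. Hence
$$u'\hat{\mathcal S}^jv/T\xrightarrow{p}\langle m,\mathcal S^jm\rangle\qquad(j\ge1),$$
where each of $u,v$ is $(y_{t+h})_t$ or $(m(f_t))_t$.

The limiting Gram matrix of the vectors $\hat{\mathcal S}^jy$, $1\le j\le L$, is nonsingular. With probability tending to one, the argument of Lemma 1 shows that the demeaned forecast is the projection of $y$ on these vectors. Its mean squared distance from $m$ is a continuous function of the displayed moments and the sample variance of $m$, and so converges to $1-R_L$. ∎

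**The Gaussian spectrum.** For the Gaussian kernel, $G=A\otimes B$, where $A$ and $B$ are the kernel operators for $f$ and $g$. We restrict attention to functions even in every $g_i$. This subspace contains $m$ and is invariant under $G$ and $J$. We also rescale $B$ to have norm one, which leaves $V_L$ unchanged.

By Appendix A.2, the eigenvalues of $B$ are then $e^{-E}$, where $E$ runs over the *levels*
$$E=\sum_ia_ij_i,\qquad j_i\in\{0,1,2,\dots\}.$$
The spectral measure $\nu$ of the constant function $1$ under $B$ is the law of $e^{-W}$. Here $W=\sum_ia_i\xi_i$, and the $\xi_i$ are independent with
$$\mathbb P(\xi_i=j)=(1-e^{-a_i})^{1/2}\binom{2j}{j}4^{-j}e^{-a_ij}.\tag{A.1}$$
Call a real polynomial $p$ *admissible* if $\deg p\le L$, $p(0)=0$ and $\int p^2d\nu\le1$. Put
$$\bar R_L=\sup\Big\{\Big(\int p\,d\nu\Big)^2:\ p\text{ admissible}\Big\}.$$

**Lemma 2.** *We have $R_L\le\bar R_L$. Any family of relevant proxies recovers a share of at most $\bar R_1$.*

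*Proof.* Let $U_L=\operatorname{span}\{B1,\dots,B^L1\}$. Then $\bar R_L=\|P1\|^2$, where $P$ projects on $U_L$. The operator $G$ maps $L^2(f)\otimes(\mathbb R1+U_j)$ into $L^2(f)\otimes U_{j+1}$, and $J$ subtracts a constant. By induction,
$$V_L\subset\mathbb R1+L^2(f)\otimes U_L .$$
Factors from relevant proxies lie in this space with $L=1$.

For $u$ in this space, $u_0=u-\mathbb E[u\mid g]$ belongs to $L^2(f)\otimes U_L$. Since $\mathbb E[m\mid g]=0$,
$$|\langle m,u\rangle|=|\langle m,u_0\rangle|=|\langle m\otimes P1,u_0\rangle|\le\|P1\|\,\|u\|.\qquad∎$$

As $\nu$ has infinitely many atoms, $\bar R_L<1$. The Gaussian operator is strictly positive definite, so $\mathcal Sm_j=0$ in Lemma 1 would force $R_j=1$. Hence $\dim V_L=L$, as Proposition 1 requires.

**Lemma 3.** *Let $\ell=\log(2+1/\gamma)$ and $\tau^2=\operatorname{Var}W$.*

1. *We have $\mathbb EW=D\asymp d\min(\gamma^2,1)\ell$ and $\tau^2\asymp\ell D$. If $d\to\infty$ and $d\gamma^2\to\infty$, then $\tau\to\infty$, $\tau=o(D)$ and $(W-D)/\tau\Rightarrow N(0,1)$.*
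2. *If $\gamma\le\gamma_+$, every admissible $p$ satisfies $|p(e^{-E})|\le e^{CD}$ at every level $E\le D$.*
3. *The minimum defining $\kappa$ is attained at some $b_*>1$, and*
$$-\mathcal Z'(b_*)=D-2\kappa,\qquad b_*(D-2\kappa)+\mathcal Z(b_*)=\kappa,\qquad D/3<\kappa<D/2.$$

*Proof.* (1) Write $q=e^{-a_i}$. The negative binomial variable $\xi_i$ has first, second and fourth cumulants
$$\frac{q}{2(1-q)},\qquad\frac{q}{2(1-q)^2},\qquad\frac{q(1+4q+q^2)}{2(1-q)^4}.$$
For $\gamma\le1$ we have $a_i\asymp\ell$, $q\asymp\gamma^2$ and $1-q\asymp1$. For $\gamma\ge1$ we have $a_i\le C$ and $\ell\asymp1$. This gives the orders of $D$ and $\tau^2$.

Since $a_i/(1-q)\le1+a_i\le C\ell$, the fourth central moment of $a_i\xi_i$ is at most $C\ell^2\operatorname{Var}(a_i\xi_i)$. Lyapunov's condition follows from $\ell^2/\tau^2\to0$.

(2) Here $a_i\ge c$, so $\sum_ij_i\le CE$ and $-\sum_i\log(1-e^{-a_i})\le CD$. As $\binom{2j}{j}4^{-j}\ge2^{-j}$, (A.1) gives $\nu(\{e^{-E}\})\ge e^{-C(D+E)}$. Now use $\int p^2d\nu\le1$.

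(3) The derivative of the ratio has the sign of $D+(1+2b)\mathcal Z'(b)-2\mathcal Z(b)$. This is negative at $b=1$, because $\mathcal Z'(1)=-2D$, and it tends to $D$ as $b\to\infty$. So the minimum is interior. The first-order condition and the definition of $\kappa$ give the two identities. The inequalities follow from $\mathcal Z>0$ and $\mathcal Z'<0$. ∎

We will repeatedly use Lagrange's formula. If $\deg p\le n$ and $p(0)=0$, then for distinct positive nodes $x_1,\dots,x_n$,
$$p(z)=\sum_{j=1}^np(x_j)\,\frac z{x_j}\prod_{i\ne j}\frac{x_i-z}{x_i-x_j}.\tag{A.2}$$

**Lemma 4.** *Let $d\to\infty$ and $d\gamma^2\to\infty$. Then $\bar R_L\to0$ under either of the following conditions:*

1. *$L$ is bounded;*
2. *for some fixed $\epsilon\in(0,1)$ and $C$, every admissible $p$ satisfies $|p(z)|\le e^{CD}$ on the complex disc $|z|\le e^{-(1-\epsilon)D}$.*

*Proof.* In case 2, fix an integer $n>2(C+1)/\epsilon$ and let $p_n$ be the Taylor polynomial of $p$ of degree $n$. Cauchy's estimates give $|p-p_n|\le2e^{-D}$ on $[0,e^{-(1-\epsilon/2)D}]$ for large $d$. In case 1, let $n$ bound $L$ and take $p_n=p$.

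Fix $M>0$. By Lemma 3(1), each of the windows
$$(M+2j-1)\tau\le D+\log x\le(M+2j)\tau,\qquad j=1,\dots,n,$$
has $\nu$-mass bounded away from zero for large $d$. Each therefore contains a point $x_j$ at which $|p|$ is bounded by a constant depending only on $M$ and $n$. Since $\tau=o(D)$, the value $p_n(x_j)$ is bounded too.

Consecutive nodes have ratio at least $e^\tau\ge2$. For $0\le x\le e^{-D+M\tau}$, formula (A.2) gives
$$|p_n(x)|\le n2^ne^{-\tau}\max_j|p_n(x_j)|\to0.$$
So $p\to0$ uniformly on this interval, and uniformly over admissible $p$. Applying Cauchy–Schwarz on its complement,
$$\Big|\int p\,d\nu\Big|\le o(1)+\mathbb P(W<D-M\tau)^{1/2}.$$
Let $d\to\infty$ and then $M\to\infty$. ∎

**Lemma 5.** *Let $u_j\in[j,j+\frac12]$ for $j=1,\dots,L$. If $\deg p\le L$, $p(0)=0$ and $|p(u_j^2)|\le1$ for all $j$, then $|p(z)|\le8e^3L^4$ for complex $|z|\le1$.*

*Proof.* The coefficient of $p(u_j^2)$ in (A.2) has modulus at most
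$$\prod_{i\ge1}(1+i^{-2})\ \prod_{i\ne j}\frac{u_i^2}{|u_i^2-u_j^2|}.$$
The first product is less than 4. For integer nodes, the second equals $2(L!)^2/\{(L-j)!(L+j)!\}\le2$. In general,
$$u_i^2\le i^2e^{1/i},\qquad u_i+u_j\ge i+j,\qquad|u_i-u_j|\ge|i-j|e^{-1/|i-j|}.$$
So the second product is at most $2\exp(3\sum_{i\le L}1/i)\le2(eL)^3$. Sum over $j$. ∎

**Lemma 6.** *Under the conditions of Theorem 2, fix $\epsilon>0$. With probability tending to one, every interval of length $e^{-\kappa+\epsilon D}$ inside $[D-2\kappa+\epsilon D,\infty)$ contains a level.*

*Proof.* We count low levels, show that they spread out modulo $a_1$, and fill the remaining gaps using a few reserved coordinates.

Differentiation gives
$$\frac{\partial a_i}{\partial v_i}=-\frac{2}{v_i\sqrt{1+4\gamma v_i}}.$$
Hence the $a_i$ are independent with a common density bounded by $C$. This density is supported on an interval of length at most $C$ inside $[c,C\ell]$, and $\ell\le C\log d$.

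Put $n=\lceil\log d\rceil$. Reserve the index $1$ and $2n^2$ disjoint blocks of $n^3$ further indices. Let $I$ be the set of remaining indices. Since $D\ge c\ell(\log d)^6$, we have $\ell n^5=o(D)$.

*Step 1: counting.* Divide $[v_-,v_+]$ into $d^2$ equal bins. Condition on $v_1$ and on the bin containing each $v_i$, $i\in I$. With probability at least $1-1/d$, every occupied bin has probability at least $d^{-4}$. On this event, the $a_i$ for $i\in I$ are conditionally independent with densities at most $Cd^4$.

Let $\bar a_i$ be the value of $a_i$ at the left endpoint of its bin, so that $0\le\bar a_i-a_i\le Cd^{-2}$. Define $\bar D,\bar{\mathcal Z},\bar\kappa,\bar b_*$ from $(\bar a_i)_{i\in I}$. For $a_i\ge c$, the summands of $D$ and $\mathcal Z(b)$ are bounded and Lipschitz in $a_i$, uniformly in $b\ge1$. Thus
$$|\bar D-D|+|\bar\kappa-\kappa|\le Cn^5=o(D).$$

Give the vector $\mathbf j=(j_i)_{i\in I}$ of nonnegative integers the probability
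$$\exp\{-\bar b_*\bar E(\mathbf j)-\bar{\mathcal Z}(\bar b_*)\},\qquad\bar E(\mathbf j)=\sum_{i\in I}\bar a_ij_i.$$
Its coordinates are then independent geometric variables. By Lemma 3(3), applied to $(\bar a_i)$, the mean of $\bar E$ is $\bar D-2\bar\kappa$. The function $\zeta(x)=x^2e^x/(e^x-1)^2$ is decreasing, so
$$\operatorname{Var}(\bar b_*\bar E)=\sum_{i\in I}\zeta(\bar b_*\bar a_i)\le\sum_i\zeta(a_i)=2\tau^2.$$
Write $\bar\tau^2=\frac12\sum_{i\in I}\zeta(\bar b_*\bar a_i)\le\tau^2$, and let $\mathcal J$ be the set of vectors with $\bar b_*|\bar E-(\bar D-2\bar\kappa)|\le2\bar\tau$. This set depends only on the bins, and it has probability at least $1/2$ by Chebyshev's inequality. By Lemma 3(3), each member has probability at most $e^{-\bar\kappa+2\tau}$. Therefore
$$|\mathcal J|\ge e^{\kappa-o(D)},\qquad E(\mathbf j):=\sum_{i\in I}a_ij_i\le D-2\kappa+o(D)\quad(\mathbf j\in\mathcal J).$$

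*Step 2: spreading.* Work on the circle $\mathbb R/a_1\mathbb Z$, and put $\delta=1/|\mathcal J|$. For $\mathbf j\ne\mathbf j'$, choose $i$ with $s=|j_i-j_i'|\ge1$ and fix the other coordinates. The values of $a_i$ that bring $E(\mathbf j)$ and $E(\mathbf j')$ within $2\delta$ on the circle have Lebesgue measure at most
$$(4\delta/s)(Cs/a_1+2)\le C\delta.$$
So the expected number of such close ordered pairs, including equal pairs, is at most $Cd^4|\mathcal J|$. With probability at least $1-C/d$, their number is at most $d^5|\mathcal J|$.

Let $\Omega$ be the union of the arcs of radius $\delta$ around the points $E(\mathbf j)$. Apply Cauchy–Schwarz to the sum of the indicators of these arcs. The length of $\Omega$ is at least
$$\frac{(2\delta|\mathcal J|)^2}{2\delta\,d^5|\mathcal J|}=2d^{-5}.$$
Its normalized measure is therefore at least $d^{-6}$ for large $d$.

*Step 3: the reserved blocks.* Let $\chi$ be the characteristic function of $a_i$. For any phase $\vartheta$, any $\omega\neq0$ and any $s\in(0,1)$, the probability that $\omega a_i-\vartheta$ lies within $s$ of $2\pi\mathbb Z$ is at most $Cs(1+1/|\omega|)$. Taking $s=c\min(|\omega|,1)$ makes this at most $1/2$. It follows that
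$$|\chi(\omega)|\le1-c\min(\omega^2,1).$$
Parseval's identity on the circle gives $\sum_{j\in\mathbb Z}|\chi(2\pi j/a_1)|^2\le Ca_1\le Cn$. The sum of the $a_i$ over one block thus has a law on the circle whose total variation distance from uniform is at most
$$\sum_{j\ne0}|\chi(2\pi j/a_1)|^{n^3}\le Cne^{-cn}.$$
Outside an event of probability $O(n^3e^{-cn})$, we may therefore treat the block sums $\theta_1,\dots,\theta_{2n^2}$ as independent and uniform, and independent of $\Omega$.

*Step 4: filling the gaps.* The $2^{n^2}-1$ nonempty subset sums of $\theta_1,\dots,\theta_{n^2}$ are uniform and pairwise independent. Let $\Omega_0$ be the set of points missed by all the translates of $\Omega$ by these sums, and let $w_0$ be its normalized measure. Chebyshev's inequality at each point gives
$$\mathbb Ew_0\le d^6/(2^{n^2}-1)\to0.$$
For $1\le j\le n^2$, define $\Omega_j=\Omega_{j-1}\cap(\Omega_{j-1}+\theta_{n^2+j})$, with normalized measure $w_j$. Given the past, $w_j$ has mean $w_{j-1}^2$. By Jensen's inequality, $w_j^{1/2^j}$ is a supermartingale. Hence
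$$\mathbb P\big(w_{n^2}>2^{-2^{n^2}}\big)\le2\,\mathbb Ew_0\to0.$$
Since $2^{n^2}/d\to\infty$ and $D\le d$, the set $\Omega_{n^2}$ has length less than $e^{-D}$ with probability tending to one.

Every point outside $\Omega_{n^2}$ lies in a translate of $\Omega$ by a sum of distinct blocks. Such a sum is at most $C\ell n^5=o(D)$. So every point of the circle is within $\delta+e^{-D}\le e^{-\kappa+o(D)}$ of a level that is at most $D-2\kappa+o(D)$.

Apply this to the midpoint of an interval in the statement. Some level, shifted by an integer multiple of $a_1$, lies in the interval. The multiple is nonnegative, because the level is below the interval. The shifted number is thus itself a level. ∎

**Proof of Theorem 1.** Suppose that $k$ filters. Given $\tilde f\ne0$, take the mean-zero proxy
$$z=\frac{\mathbf 1\{f=\tilde f\}}{\mathbb P(f=\tilde f)}-\frac{\mathbf 1\{f=0\}}{\mathbb P(f=0)},$$
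under a mean-zero law of $f$ that charges $\tilde f$, $0$ and a given point $f_0$. Let the law of $g$ be a finitely supported mean-zero law $\pi$, mixed with a small weight on the uniform law over $\{0,g_0,-g_0\}$. Letting that weight tend to zero shows that
$$\int\Big[k\big((f_0,g_0),(\tilde f,\tilde g)\big)-k\big((f_0,g_0),(0,\tilde g)\big)\Big]\,d\pi(\tilde g)\quad\text{does not depend on }g_0.\tag{A.3}$$

By invariance, $k(F,\tilde F)=Q(|F|^2,|\tilde F|^2,F\cdot\tilde F)$ for a function $Q(a,b,u)$ on $\{a,b\ge0,\ u^2\le ab\}$. For $b>0$, take $\pi=\delta_0$, $|\tilde f|^2=b$, $f_0=u\tilde f/b$ and $|g_0|^2=a-u^2/b$. Then (A.3) shows that
$$Q(a,b,u)-Q(a,0,0)-Q(0,b,0)+Q(0,0,0)$$
does not depend on $a$. For $b=0$ it vanishes. By symmetry it does not depend on $b$ either. It is therefore a continuous function $\theta(u)$ with $\theta(0)=0$, and
$$k(F,\tilde F)=\alpha(|F|^2)+\alpha(|\tilde F|^2)+\theta(F\cdot\tilde F),\qquad\alpha(a)=Q(a,0,0)-\tfrac12Q(0,0,0).$$

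Next let $\pi$ be uniform on $\{\tilde g,-\tilde g\}$. With $s=f_0\cdot\tilde f$ and $t=g_0\cdot\tilde g$, (A.3) becomes Drygas's functional equation
$$\theta(s+t)+\theta(s-t)-2\theta(s)=\theta(t)+\theta(-t)\qquad(s,t\in\mathbb R).$$
Thus the second differences of $\theta$ do not depend on $s$. Every mollification of $\theta$ then has constant second derivative. So $\theta$ is a pointwise limit of quadratics, and is quadratic. This proves (4.1).

Conversely, assume (4.1) and let $z(f)$ have mean zero. The $\alpha$ terms contribute only a constant to $Gz$. The terms $g\cdot\tilde g$, $(g\cdot\tilde g)^2$ and $(f\cdot\tilde f)(g\cdot\tilde g)$ integrate to zero against $z(\tilde f)$, by independence and $\mathbb Ez=0$, $\mathbb E\tilde g=0$. Hence $\mathcal Sz$ is the same function of $f$ as when $g=0$. The forecast residual is again a relevant proxy, so the claim extends to automatic proxies by induction.

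Finally, suppose that $k_0(|F-\tilde F|^2)$ has the form (4.1). Orthogonal arguments give $k_0(a+b)=\alpha(a)+\alpha(b)$, so $k_0$ is affine. A valid radial kernel is bounded by $k_0(0)$, so $k_0$ is constant. ∎

**Proof of Theorem 2.** The bounds on $\kappa$ are in Lemma 3. Since $\kappa\asymp D$, it suffices to treat $L=\lfloor e^{\kappa-2\epsilon D}\rfloor$ and $L\ge2e^{\kappa+\epsilon D}+1$, for every small $\epsilon>0$.

*Lower bound.* Let $L=\lfloor e^{\kappa-2\epsilon D}\rfloor$ and $x_0=e^{-(1-\epsilon)D}$. For $1\le j\le L$, consider the interval
$$\big[(1-\epsilon)D-2\log(j+\tfrac12),\ (1-\epsilon)D-2\log j\big].$$
For large $d$, its length is at least $1/(2L)\ge e^{-\kappa+\epsilon D}$, and it lies inside $[D-2\kappa+\epsilon D,\,D]$. On the event of Lemma 6, it contains a level $E_j$. Then $e^{-E_j}=x_0u_j^2$ with $u_j\in[j,j+\frac12]$.

By Lemma 3(2), every admissible $p$ is bounded by $e^{CD}$ at these $L$ points. Lemma 5, applied to $e^{-CD}p(x_0\,\cdot)$, gives
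$$|p(z)|\le8e^3L^4e^{CD}\le e^{(C+3)D}\qquad(|z|\le x_0).$$
Lemmas 4 and 2 now give $R_L\le\bar R_L\to0$.

*Upper bound.* This part holds for all variances in $[v_-,v_+]$. Put $X=e^{-(D-2\kappa)}$. Since $\operatorname{tr}A=1$ and $b_*>1$, we have $\operatorname{tr}G^{b_*}\le e^{\mathcal Z(b_*)}$. The operator $\mathcal S$ is a compression of $G$. By the min–max principle and Lemma 3(3), it has at most $X^{-b_*}e^{\mathcal Z(b_*)}=e^\kappa$ eigenvalues $\lambda_i>X$.

Let $n=\lceil e^{\kappa+\epsilon D}\rceil$, and define the polynomial $q_n$ of degree $n$ by
$$q_n(\sin^2\vartheta)=\frac{\sin(2n+1)\vartheta}{(2n+1)\sin\vartheta}.$$
Set $q(\lambda)=q_n(\lambda/X)\prod_{\lambda_i>X}(1-\lambda/\lambda_i)$. Then $q(0)=1$ and $\deg q\le e^\kappa+n$. On the spectrum of $\mathcal S$,
$$|q(\lambda)|\le1,\qquad\sqrt\lambda\,|q(\lambda)|\le\frac{\sqrt X}{2n+1}.\tag{A.4}$$

It remains to approximate $m$. Expanding $e^{\gamma f\cdot\tilde f}$ gives $A=\Psi\Psi^*$, where, with $\mathbf s$ running over multi-indices,
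$$\Psi u=\sum_{\mathbf s}u_{\mathbf s}\frac{\gamma^{|\mathbf s|/2}}{\sqrt{\mathbf s!}}\,f^{\mathbf s}e^{-\gamma|f|^2/2},\qquad u\text{ square summable}.$$
For each $\gamma\in[0,\gamma_+]$, the functions $P(f)e^{-\gamma|f|^2/2}$ with $P$ polynomial are dense in $L^2(f)$. Indeed, a function orthogonal to them defines a signed measure with an exponential moment and all moments zero, and that measure vanishes.

Fix $\delta>0$. By continuity in $\gamma$ and compactness, finitely many polynomials suffice to approximate $m$ within $\delta$ for all $\gamma\in[0,\gamma_+]$. Hence there is $u$ with
$$\|m-\Psi u\|\le\delta,\qquad\|u\|\le e^{C_\delta\ell}=e^{o(D)}.$$
The projection of $1$ on the eigenvectors of $B$ with levels at most $(1+\epsilon)D$ can be written $B^{1/2}w$, where
$$\|w\|\le e^{(1+\epsilon)D/2},\qquad\|1-B^{1/2}w\|^2=\mathbb P(W>(1+\epsilon)D)\to0.$$
Put $Y=J(\Psi\otimes B^{1/2})$. Then $\mathcal S=YY^*$, and $\|m-Y(u\otimes w)\|\le\delta+o(1)$ because $Jm=m$. Since $\|q(\mathcal S)Y\|^2=\|q(\mathcal S)\mathcal Sq(\mathcal S)\|$, (A.4) yields
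$$\|q(\mathcal S)m\|\le\delta+o(1)+\frac{\sqrt X\,\|u\|\,\|w\|}{2n+1}\le\delta+o(1)+e^{-\epsilon D/2+o(D)}.$$
As $\delta$ is arbitrary, (3.1) gives $R_L\to1$. ∎

**Proof of Theorem 3.** (a) By (A.1),
$$\mathbb Ee^{-sa_i\xi_i}=\left(\frac{1-\rho_i^2}{1-\rho_i^{2+2s}}\right)^{1/2}.$$
Therefore
$$\bar R_1=\frac{(\mathbb Ee^{-W})^2}{\mathbb Ee^{-2W}}=\prod_i\left(1-\frac{\rho_i^2}{(1+\rho_i^2)^2}\right)^{1/2}.$$
Substitute $\rho_i/(1+\rho_i^2)=\gamma v_i/(1+2\gamma v_i)$ and apply Lemma 2.

(b) Let $a=\min_ia_i\asymp\ell$. The numbers $0,a,\dots,(L-1)a$ are levels below $(1-\epsilon)D$. Use the nodes $e^{-ja}$, $0\le j<L$, in (A.2). The disc $|z|\le e^{-(1-\epsilon)D}$ has radius at most the smallest node. On it, each Lagrange coefficient is bounded by
$$\prod_{j\ge0}(1+e^{-ja})\prod_{j\ge1}(1-e^{-ja})^{-2}\le C.$$
By Lemma 3(2), every admissible $p$ satisfies $|p(z)|\le CLe^{CD}$ on the disc. Since $L\le CD$, Lemmas 4 and 2 apply.

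(c) All the $a_i$ equal $a=a_1$. Functions odd in $f$ have mean zero and are preserved by $G$, so $\mathcal S=G$ on them. By Appendix A.2, the eigenvalues of $A$ on odd functions are proportional to $e^{-aj}$, $j\ge0$.

After rescaling, the spectral measure of $m$ is thus the law of $e^{-a\xi_0-W}$. Here $\xi_0$ is a nonnegative integer variable, independent of $W$, whose law does not depend on $d$. Using $q(\lambda)=\prod_{j=0}^{L-1}(1-\lambda e^{aj})$ in (3.1) gives
$$1-R_L\le\mathbb P(\xi_0+W/a\ge L).$$
This tends to zero by Lemma 3(1). ∎

**Proof of Theorem 4.** We first show that $\limsup R_L\le R_L^{\rm lin}$ along any sequence of bandwidths. Passing to a subsequence, either $d\gamma^2\to\infty$ or $d\gamma^2$ is bounded. In the first case $R_L\to0$, by Lemmas 2 and 4.

In the second case $\gamma\to0$, and we use a flat-limit expansion (compare Barthelmé and Usevich, 2021). Let $\psi$ be the positive leading unit eigenvector of $B$. Then $B=\psi\psi^*+O(\gamma^2)$ in operator norm. By (A.1),
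$$w_d:=\langle\psi,1\rangle^2=\prod_i(1-\rho_i^2)^{1/2},\qquad\|J\psi\|^2=1-w_d\asymp d\gamma^2.$$
Passing to a further subsequence, $w_d\to w\in(0,1]$.

With $e_0=e^{-\gamma|f|^2/2}$, the expansion of $A$ used above gives
$$A=e_0e_0^*+\gamma\sum_{i\le K_f}(f_ie_0)(f_ie_0)^*+O(\gamma^2).$$
Indeed, the remainder is positive semidefinite with trace at most $\gamma^2\mathbb E|f|^4/2$. Also $\|e_0-1\|$ and $\|f_ie_0-f_i\|$ are $O(\gamma)$. Consequently,
$$\mathcal S/\gamma=uu^*/\gamma+\sum_{i\le K_f}\phi_i\phi_i^*+O(\gamma),\qquad\phi_i=f_i\psi,\qquad u=J(e_0\psi)=J\psi+O(\gamma).$$
The unit vector $u/\|u\|$ is within $O(d^{-1/2})$ of a function of $g$. Functions of $g$ are orthogonal to $m$ and to every $\phi_i$. So the projections $\tilde m,\tilde\phi_i$ of $m,\phi_i$ on $u^\perp$ differ from them by $o(1)$. Put
$$\mathcal S_0=uu^*/\gamma+\sum_i\tilde\phi_i\tilde\phi_i^*,$$
so that $\|\mathcal S/\gamma-\mathcal S_0\|\to0$.

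Let $\Delta=\operatorname{Var}(f)$ and $\mathbf c=\mathbb E[fm]$. We have $\langle\phi_i,\phi_j\rangle=\Delta_{ij}$ and $\langle\phi_i,m\rangle=\sqrt{w_d}\,\mathbf c_i$. The subspace $u^\perp$ is invariant under $\mathcal S_0$, which is uniformly bounded there. Thus
$$\langle\tilde m,\mathcal S_0^j\tilde m\rangle\to w\,\mathbf c'\Delta^{j-1}\mathbf c\qquad(j\ge1).$$
The spectral measure $\mu^{\rm lin}$ of $m$ for the linear filter has moments $\mathbf c'\Delta^{j-1}\mathbf c$ and exactly $r$ positive atoms. Hence the spectral measure of $\tilde m$ under $\mathcal S_0$ converges weakly to
$$\mu=w\mu^{\rm lin}+(1-w)\delta_0.$$
The spectral measure $\mu_d$ of $m$ under $\mathcal S/\gamma$ has the same limit, because $\|e^{is\mathcal S/\gamma}-e^{is\mathcal S_0}\|\le|s|\,\|\mathcal S/\gamma-\mathcal S_0\|$ for real $s$.

Let $q_d$ attain the minimum in (3.1) for $\mathcal S/\gamma$, so that $\int q_d^2\,d\mu_d\le1$. Small disjoint neighborhoods of the positive atoms of $\mu$ have $\mu_d$-mass bounded below. So $q_d$ is bounded at $0$ and at $r\ge L$ further, well-separated points. Its coefficients are therefore bounded, and along a subsequence $q_d$ converges to a polynomial $q$ with $\deg q\le L$ and $q(0)=1$. Weak convergence gives
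$$\liminf(1-R_L)\ge\int q^2d\mu\ge1-wR_L^{\rm lin}\ge1-R_L^{\rm lin}.$$

For the reverse inequality, take $\gamma=d^{-2}$. Then $w=1$ and $\|u\|^2/\gamma\to0$, so the measures $\mu_d$ have uniformly bounded support and converge to $\mu^{\rm lin}$. Inserting the optimal polynomial of the linear filter into (3.1) gives $\liminf R_L\ge R_L^{\rm lin}$. ∎

### A.2 Mehler's Formula

Let $t>0$, $s=\sqrt{1+4t}$ and $\rho=(s-1)/(s+1)$. Let $\mathrm{He}_j$ be the probabilists' Hermite polynomials. The functions
$$\psi_j(x)=s^{1/4}e^{-(s-1)x^2/4}\,\mathrm{He}_j(\sqrt s\,x)/\sqrt{j!},\qquad j\ge0,$$
form an orthonormal basis of $L^2(N(0,1))$. Mehler's formula states that
$$e^{-t(x-\tilde x)^2/2}=\sum_{j\ge0}(1-\rho)\rho^j\,\psi_j(x)\psi_j(\tilde x);$$
see Rasmussen and Williams (2006, Section 4.3.1). For $x\sim N(0,1)$, the Hermite generating function gives
$$\sum_{j\ge0}\frac{z^j}{\sqrt{j!}}\,\mathbb E\psi_j(x)=s^{1/4}\,\mathbb Ee^{-(s-1)x^2/4+z\sqrt s\,x-z^2/2}=(1-\rho^2)^{1/4}e^{\rho z^2/2}.$$
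Hence $\langle1,\psi_{2j+1}\rangle=0$ and
$$\langle1,\psi_{2j}\rangle^2=(1-\rho^2)^{1/2}\binom{2j}{j}4^{-j}\rho^{2j}.$$
Taking $t=\gamma v_i$ in coordinate $i$ and forming tensor products gives the levels and the law (A.1).
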